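# Undoing Herding from Rating Logs: Optimal Recovery of Product Quality under an Unknown Influence Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who see earlier ratings tend to follow them, so a product's score reflects luck as well as quality. Existing corrections need an experiment or an assumed form of herding. We show that ordinary rating logs can replace both. We allow any number of rating levels and an unknown mechanism, shared by all products, that may depend arbitrarily on the displayed histogram and the latest ratings. We assume that the first rating is unbiased, that later ratings remain responsive to quality, and that the order of early ratings is informative about quality. We give a polynomial-time algorithm that estimates a product's ground-truth opinion from its $N$ ratings with mean squared error $O(1/N)$, using the logs of polynomially many other products. This rate is optimal even for a known mechanism, and it holds when the display locks in on a wrong value. For additive herding with strengths $\gamma_i$, we also prove a sharp identification theorem with no assumption on order: the threshold is $\sum_i(1-\gamma_i)^2=\infty$. Finally, we show that recency weighting can destroy identification.

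## 1 Introduction

A rating system is meant to report what the user population thinks of a product. Experiments show that it also changes what later users report [2, 3]. Xie et al. [1] model this feedback. They prove that the displayed aggregate converges to the ground truth when herding pulls ratings only part of the way toward the display's error. They also show that maximum likelihood overfits when the form of herding is left open, and therefore fit a constant linear model to data.

Simple forms of herding already fall outside that theory.

**Example 1 (Lock-in).** Ratings are "like" (L) or "dislike" (D), and a fraction $x=0.7$ of users like the product. Each user after the first copies the displayed majority with probability $0.6$, breaking ties by a coin, and otherwise rates honestly. While D leads, the next rating is L with probability $0.28$. The displayed approval therefore tends to either 28% or 88%, depending on early luck.

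**Example 2 (Order reveals quality).** In Example 1, the openings LLD and LDL leave the same histogram. Their odds are $(0.6+0.4x):(0.3+0.4x)$. Given $x$, nothing that happens later changes these odds. They depend on quality and not on luck.

Example 2 uses a known mechanism, and each product supplies only one opening. This leaves three questions. *(1) Can quality be recovered from logs when the mechanism is unknown? (2) How many ratings and how much computation does this take? (3) How strong can herding be before recovery becomes impossible?* We obtain the following answers.

- **Optimal recovery.** One polynomial-time algorithm attains error $O(1/N)$ over a nonparametric class of mechanisms, without fitting a model of herding (Theorem 1). Given enough other logs, ignorance of the mechanism costs only a constant factor in the number of ratings per product.
- **A sharp threshold.** For additive herding on any rating scale, the logs determine the mechanism and each product's ground truth in exactly the range of strengths where a known mechanism could be undone (Theorem 2). The ranking of products is determined even if the first rating is biased.
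- **A cost of recency weighting.** For all but countably many exponents $c$, displaying an average with weights $i^c$ makes the distribution of quality unidentifiable beyond its mean (Theorem 3).

Section 2 sets up the model, Section 3 states the results, and Section 4 gives the algorithm. Sections 5 and 6 cover related work and conclusions. All proofs are in the appendix.

## 2 Model

We describe products first, then general influence, and then the additive special case.

### 2.1 Products and Ground Truth

Ratings lie in $\mathcal M=\{1,\dots,M\}$, where $M\ge2$. Let $\mathcal O$ be the simplex of distributions on $\mathcal M$, with vertices $e_1,\dots,e_M$. Norms of vectors are Euclidean.

Each product has a hidden *ground-truth collective opinion* $\alpha\in\mathcal O$, drawn from an unknown distribution $\Pi$. Its *log* is its sequence of ratings $R_1,R_2,\dots$, and $\mathcal H_i=(R_1,\dots,R_i)$ is its history. Different products are independent. We treat histories as words and write $hg$ for concatenation.

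### 2.2 Rating Under General Influence

Fix $\ell\ge0$. The *display* of a history consists of the number of ratings at each level and the latest $\ell$ ratings in order (all of them, if there are fewer). Let $S_i$ be the display of $\mathcal H_i$. Write $h\sim\tilde h$ if two histories have the same display. In that case $hg\sim\tilde hg$ for every word $g$.

An *influence mechanism* is a family of maps $p_s:\mathcal O\to\mathcal O$, common to all products, such that
$$\mathbb P[R_{i+1}=m\mid\alpha,\mathcal H_i]=p_{S_i,m}(\alpha).$$
Let $L_h(x)$ be the probability that a log begins with $h$ when $\alpha=x$.

**Assumption 1 (Responsiveness).** There are $\epsilon_0\in(0,1/M)$ and $\Lambda\ge1$ such that $\Pi$ is supported on $\mathcal O_0=\{x\in\mathcal O:\min_mx_m\ge\epsilon_0\}$ and the following hold on $\mathcal O_0$.

1. The first rating is unbiased: $p_\emptyset(x)=x$.
2. Each $p_s$ is $C^2$, with first and second derivatives bounded by $\Lambda$.
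3. For all $s,m,x,y$, we have $p_{s,m}(x)\ge1/\Lambda$ and $\|p_s(x)-p_s(y)\|\ge\|x-y\|/\Lambda$.

Assumption 1 says that quality keeps affecting ratings whatever is displayed. It imposes no relation between the maps at different displays, so the display may lock in or never settle.

### 2.3 Rating Under Additive Herding

Following [1], herding is *additive* if, for each display $s$ of $i$ ratings,
$$p_s(x)=\gamma_i\theta_s+(1-\gamma_i)x. \tag{1}$$
Here $\gamma_i\in[0,1)$ is the herding strength, and $\theta_s\in\mathcal O$ is an arbitrary function of the display.

In the *linear* model, $\theta_s$ is the normalized histogram. The linear review selection of [1], with accuracy $\eta_i$, only replaces $\gamma_i$ by $(1-\eta_i)\gamma_i$. If $\gamma_0=0$ and $\sup_i\gamma_i<1$, then (1) satisfies conditions 1–3 for every choice of $\theta$.

## 3 Theoretical Analysis and Implications

We first isolate the information carried by the order of ratings. We then give the optimal speed of recovery, the threshold for identification, and the effect of the aggregation rule.

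### 3.1 The Order of Ratings

**Definition 1.** Let $h_1,\dots,h_d$ be the histories with display $s$. The *order profile* of $s$ is
$$q_s(x)=\frac{(L_{h_1}(x),\dots,L_{h_d}(x))}{\sum_jL_{h_j}(x)}.$$

Thus $q_s(x)$ is the law of the arrival order, given the display and the ground truth.

**Assumption 2 (Order sensitivity).** For some display $s^*$ there is a $C^2$ map $\psi:[0,1]^d\to\mathbb R^M$ with $\psi(q_{s^*}(x))=x$ on $\mathcal O_0$. The coordinates of $\psi$ and their first and second partial derivatives are bounded by $\Lambda$.

Neither $q_{s^*}$ nor $\psi$ is known to the analyst. The assumption concerns only finitely many early ratings.

**Lemma 1.** *Let $\ell=0$ and $p_\emptyset(x)=x$. Assumption 2 holds, for some $s^*$ and $\Lambda$, in each of these cases:*

*(a) the linear model with $\sup_i\gamma_i<1$ and some $\gamma_i>0$;*

*(b) plurality herding, where $\gamma_i=\gamma\in(0,1)$ for $i\ge1$ and $\theta_s$ is uniform on the most frequent levels;*

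*(c) any additive model with $\gamma_1>0$ in which $\theta_s$ has full support after one rating;*

*(d) any multiplicative model $p_{s,m}(x)\propto x_mg_{s,m}$, with $g_{s,m}>0$, whose $M$ vectors $g_s$ after one rating are linearly independent.*

Some condition on order is unavoidable if nothing is known about the mechanism.

**Lemma 2.** *Under Assumption 1, let $Z=(q_s(\alpha))_s$ list all order profiles. Given $Z$, each rating depends on the history only through the display, and the first rating has law $\mathbb E[\alpha\mid Z]$.*

Lemma 2 shows that the logs are explained equally well by products of type $Z$ with ground truth $\mathbb E[\alpha\mid Z]$. Any part of quality that does not affect order can be reinterpreted as luck.

### 3.2 Speed of Recovery

**Theorem 1.** *There are constants $b$ and $C$, depending only on $M,\ell,\epsilon_0,\Lambda,s^*$, with the following property. Suppose Assumptions 1 and 2 hold. Given those five parameters, the first $N$ ratings of a product, and the first $N$ ratings of $K\ge N^b$ other products, the algorithm of Section 4 runs in time polynomial in $N$ and returns $\hat\alpha$ with*
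$$\mathbb E\|\hat\alpha-\alpha\|^2\le C/N.$$
*Conversely, for every such mechanism and every $N$, there is a $\Pi$ under which every estimator has mean squared error at least $1/(CN)$, even if it knows the mechanism and $\Pi$.*

Theorem 1 restores the rate of independent honest ratings. It applies to Example 1, where the error of the display does not tend to zero. Leaving out one product at a time gives the guarantee for a whole catalogue. For smaller $K$, truncating the logs gives error $O(1/N+K^{-1/b})$.

### 3.3 When the Logs Determine the Ground Truth

For additive herding we can drop Assumptions 1 and 2 and allow $\gamma_i\to1$. Call an additive model *admissible* if $\Pi$ has a density on $\mathcal O$ and no rating level dies out, that is,
$$\liminf_i\mathbb P[R_{i+1}=m\mid\mathcal H_i]>0\quad\text{almost surely, for each }m. \tag{2}$$
Condition (2) concerns only the observable law. Given the density, it is automatic when $\sup_i\gamma_i<1$.

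**Theorem 2.** *Consider admissible additive models, with any $M$ and $\ell$.*

*(a) If $\sum_i(1-\gamma_i)^2<\infty$, then $\alpha$ is not a function of the infinite log, even when the model is known.*

*(b) If $\sum_i(1-\gamma_i)^2=\infty$, then $\alpha$ is almost surely a function of the log. Suppose a second such model, marked by primes, gives logs the same law. Then there are constants $c>0$ and $D\in\mathbb R^M$ such that*
$$\alpha=c\alpha'+D\quad\text{for almost every log.}$$

*(c) If in addition $\gamma_0=\gamma_0'=0$, then $\alpha=\alpha'$ almost surely. Moreover $\Pi=\Pi'$, $\gamma_i=\gamma_i'$ for all $i$, and $\theta_s=\theta_s'$ wherever $\gamma_i>0$.*

Theorem 2 needs no smoothness, monotonicity or rank condition on $\theta$. The time-varying parameters that cannot be fitted from one log in [1, Theorem 7] are determined by the population of logs. By (b), the ranking of products by average score $\sum_mm\alpha_m$ is determined even when the first rater herds.

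Both models in (b) must satisfy the divergence condition. The linear model with $\gamma_i=i/(i+1)$ is a Pólya urn. Its logs are exchangeable, so they have the same law as those of a population without herding.

### 3.4 Impact of the Aggregation Rule

Xie et al. [1] propose displaying the weighted histogram
$$\beta_i=\frac{\sum_{j\le i}j^ce_{R_j}}{\sum_{j\le i}j^c}.$$

**Theorem 3.** *For all but countably many real $c$, the following holds. Let $\mathbb P$ be a law of logs whose one-step conditional probabilities are all at least some $\epsilon>0$. Let $\Pi'$ be any distribution on $\mathcal O$ whose mean is the law of $R_1$. Then $\mathbb P$ is generated by $\Pi'$ and a model of the form (1), with $\gamma_0'=0$, $\sup_i\gamma_i'<1$, and $\theta'$ a function of $(i,\beta_i)$.*

The plain histogram forgets the order of ratings, and this is what makes recovery possible. A generic weighted display remembers the order. It can speed up convergence under linear herding, but without restrictions on users' responses it removes the ability to audit the result.

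## 4 Inferring the Ground Truth

The first rating is an unbiased label for $\alpha$. Regressing it directly on later ratings fails, because later ratings copy it. We instead learn to predict the order of an opening, which later users cannot see. We then convert this prediction into an estimate of $\alpha$.

### 4.1 The Algorithm

Write $q=q_{s^*}$, and let $h_1,\dots,h_d$ be the histories with display $s^*$. Put
$$t_0=\lceil C_0\log N\rceil,\qquad n=\lceil C_1\log N\rceil,\qquad N'=\lfloor N/2\rfloor,$$
with $C_0,C_1$ chosen in the appendix. We may assume that $N$ is large, so that $t_0+n\le N/2$. Split $\lceil N^b\rceil$ training logs into $N'+1$ batches of equal size $k$, discarding any remainder.

**Step 1: Match openings.** For a log, let $\tau$ be the first time at which $\mathcal H_\tau\sim h_1g$ for some word $g$. Take the lexicographically first such $g$. The *key* of the log is
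$$v=g\,R_{\tau+1}\cdots R_{\tau+n}.$$
A *donor* for a word $v$ is a log that begins with $h_jv$ for some $j$. Its *label* is the $j$-th unit vector of $\mathbb R^d$. A log and the donors for its key have the same display at time $\tau+n$.

**Step 2: Learn a filter.** For every word $v$ with $|h_1v|\le t_0+n$, build $N'$ lookup tables. They process the ratings after position $|h_1v|$ and update a vector $z_i$, starting from $z_0=0$.

At step $i=0,\dots,N'-1$, the *cell* of a log is the triple consisting of its current display, $z_i$, and its next rating. Run the earlier tables for $v$ on the donors in batch $i+1$. For each cell, average the labels of the donors in it and round each coordinate to a multiple of $1/N$. This defines $z_{i+1}$ for that cell. Empty cells receive $0$.

For any log, let $T=z_{N'}$, computed with the tables of its own key. If $\tau>t_0$, let $T=0$.

**Step 3: Calibrate.** Let $\mathcal F$ consist of the $\mathbb R^M$-valued Bernstein polynomials on $[0,1]^d$, of degree $N$ in each variable, whose coefficients satisfy the following bounds in each coordinate:

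- the coefficients are at most $\Lambda$ in absolute value;
- their first differences are at most $\Lambda/N$ in absolute value;
- their second differences, including mixed ones, are at most $\Lambda/N^2$ in absolute value.

On the last batch, find $\hat\phi\in\mathcal F$ that minimizes the average of $\|e_{R_1}-\phi(T)\|^2$ to within $1/N$. Return $\hat\alpha=\hat\phi(T)$ for the product of interest.

There are polynomially many keys and cells, and Step 3 is a convex quadratic program of polynomial size.

### 4.2 Accuracy of the Filter

**Lemma 3.** *For a fresh product, with the tables held fixed, define*
$$\xi=\mathbb E\|q(\alpha)-T\|^2+\mathbb E\big\|\mathbb E[q(\alpha)-T\mid T,R_1]\big\|.$$
*For suitable $C_0,C_1,b$, the mean of $\xi$ over the training logs is at most $C/N$.*

The first term says that $T$ estimates the order profile to accuracy $N^{-1/2}$. The second says that its bias is only $O(1/N)$, even given the first rating. A smooth regression is therefore unable to exploit the traces that $R_1$ leaves in $T$.

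## 5 Related Work

Herding has been measured by randomized experiments [2, 3] and by comparing two sites that rate the same products [4]. Corrections from a single site have used a specified mechanism [1, 5]. Knyazev and Oosterhuis [6] study estimators for linear herding with given strengths. The debiased rating in our proof of Theorem 2 is of their kind.

Separating contagion from heterogeneity is an old problem [7]. Gelastopoulos et al. [9] show that models of cumulative advantage and models of talent can generate the same records. Chamberlain [8] compares reorderings of a sequence to cancel an individual effect. We use reorderings to retain that effect and cancel luck.

The closest identification results concern dynamic discrete choice. Kasahara and Shimotsu [10] treat finitely many types under rank conditions. Hu and Shum [11] treat a scalar latent variable under injectivity conditions, and their ratios of transition probabilities are relatives of our order profile. Bunting [12] allows multivariate types, using continuous covariates and a logit structure. Theorem 2 has a continuous multivariate type, no covariates and no rank condition. To our knowledge, Theorem 1 is the first optimal finite-sample guarantee for individual products under a nonparametric influence mechanism.

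Training a filter by successive regressions follows Langford et al. [13] and Sun et al. [14]. Our additions are the order labels, the transfer from donors, and the analysis of rate and bias. We also use standard Hellinger arguments [15] and a Bernstein–von Mises expansion [16]. Theorem 2(a) is in the spirit of Kakutani [17].

## 6 Conclusion

The order of ratings separates quality from luck. Under Assumptions 1 and 2, it permits recovery of each product's ground truth at the optimal rate and in polynomial time. Under admissible additive herding, identification has the exact threshold $\sum_i(1-\gamma_i)^2=\infty$.

These results require a mechanism shared across products and a ground truth that does not drift. The exponent $b$ given by our proof is large, and we have not tested the algorithm on data. The smallest catalogue that permits the optimal rate remains open.

## Appendix A: Technical Proofs

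Derivatives on $\mathcal O$ are taken along $V=\{v:\sum_mv_m=0\}$. For a random vector, $\operatorname{Var}$ denotes the trace of its covariance matrix.

### Proof of Lemma 1

It suffices to find finitely many pairs $h\sim\tilde h$ whose ratios $L_h/L_{\tilde h}$ define an injective immersion of the open simplex. Indeed, appending the same word to both members of a pair preserves the ratio, so all pairs can be brought to one display $s^*$. The ratios are then ratios of coordinates of $q_{s^*}$. Hence $q_{s^*}$ embeds a neighborhood of $\mathcal O_0$, and its inverse on $q_{s^*}(\mathcal O_0)$ extends smoothly to $\mathbb R^d$.

Below, $m\ne m'$.

(a) Put $k_i=\gamma_i/(i(1-\gamma_i))$. This sequence tends to zero and is not identically zero, so $k_i\neq k_{i+1}$ for some $i\ge1$. The pair $m^imm'$, $m^im'm$ has ratio $(x_m+ik_i)/(x_m+ik_{i+1})$. Its derivative in $x_m$ never vanishes. Use one pair for each $m$.

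(b) Put $U=\gamma/(1-\gamma)$. The pair $mmm'$, $mm'm$ has ratio $(x_m+U)/(x_m+U/2)$, and we conclude as in (a).

(c) The pair $mm'$, $m'm$ has ratio $f(x_m)/\tilde f(x_{m'})$. Both functions have the form $t/(t+u)$ with $u>0$. A nonzero vector in $V$ has a positive coordinate $m$ and a negative coordinate $m'$. The corresponding ratio has strictly positive derivative along that vector everywhere.

(d) Let $g_{(m)}$ be the vector after the single rating $m$. The pair $mm'$, $m'm$ has ratio proportional to $(g_{(m')}\cdot x)/(g_{(m)}\cdot x)$. By linear independence, these ratios determine $x\in\mathcal O$ smoothly. ∎

### Proof of Lemma 2

For a history $h$ of length $i$ with display $s$, we have $L_h(\alpha)=q_{s,h}(\alpha)\,\mathbb P[S_i=s\mid\alpha]$. The first factor is a function of $Z$, so it cancels in
$$\mathbb P[R_{i+1}=m\mid\mathcal H_i=h,Z]=\frac{\mathbb E[L_h(\alpha)p_{s,m}(\alpha)\mid Z]}{\mathbb E[L_h(\alpha)\mid Z]}.$$
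What remains depends on $h$ only through $s$. The case $i=0$ gives the last claim. ∎

### Proof of Lemma 3

Constants $C$ and $\kappa>0$ depend only on the five parameters and may change between lines.

**Step 1: The matching time.** Suppose the first $t-\ell$ ratings contain each level at least $|h_1|$ times. Then $\tau\le t$: let $g$ list the surplus over $h_1$, followed by the latest $\ell$ ratings. Every rating has conditional probability at least $1/\Lambda$, so
$$\mathbb P[\tau\ge t]\le Ce^{-\lambda t}$$
for some $\lambda>0$. Take $C_0=1/\lambda$. Then $\mathbb P[\tau>t_0]\le C/N$.

Fix a value of the segment $\mathcal H_{\tau+n}$, with key $v$. Let $\mu$ be the law of $\alpha$ given this segment. Let $\tilde\mu$ be its law given that the log is a donor for $v$. The likelihood factors of the last $n$ ratings cancel, so
$$W=\frac{d\mu}{d\tilde\mu}\ \propto\ \frac{L_{\mathcal H_\tau}}{\sum_jL_{h_jg}}.$$
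This formula defines $W$ on all of $\mathcal O_0$. It gives $\Lambda^{-2\tau}\le W\le\Lambda^{2\tau}$, and shows that $\log W$ is $C\tau$-Lipschitz.

**Step 2: Localization.** Choose a constant $r>0$ so small that every set $B=\{x\in\mathcal O_0:\|x-x_0\|\le r\}$, with $x_0\in\mathcal O_0$, has two properties. First, $\log W$ varies by at most $\lambda\tau/2$ on $B$. Second, for each display $s$ there is a matrix $A_s$ with $\|A_s\|\le C$ such that
$$\|q(x)-q(y)\|^2\le2\big\langle q(x)-q(y),\,A_s(p_s(x)-p_s(y))\big\rangle\qquad(x,y\in B). \tag{3}$$
To obtain (3), take $A_s=Dq(x_0)Dp_s(x_0)^{-1}$, with the inverse taken on $V$. Then $A_s(p_s(x)-p_s(y))$ differs from $q(x)-q(y)$ by at most $Cr\|x-y\|$. Assumption 2 gives $\|x-y\|\le C\|q(x)-q(y)\|$, and (3) follows for small $r$.

Partition $\mathcal O_0$ into a constant number of sets whose diameter is a sufficiently small multiple of $r$. Suppose two of them, $A$ and $A'$, contain points more than $r$ apart. After any history, the laws of the next rating given $\alpha\in A$ and given $\alpha\in A'$ are at distance at least $r/(2\Lambda)$. By successive conditioning, the corresponding laws of the next $n$ ratings have Hellinger affinity at most $e^{-\kappa n}$. Bayes' formula gives
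$$\mathbb E[\mu(A)\mu(A')\mid\mathcal H_\tau]\le\mathbb E\big[\sqrt{\mu(A)\mu(A')}\mid\mathcal H_\tau\big]\le e^{-\kappa n}.$$
Hence $\zeta=(\mu\otimes\mu)\{\|x-y\|>r\}$ has mean at most $Ce^{-\kappa n}$. Choose $C_1$ so that this is at most $\Lambda^{-2t_0}N^{-2}$.

Call the segment *good* if $\tau\le t_0$ and $\zeta\le\Lambda^{-2t_0}/N$. Other segments have total probability at most $C/N$. For a good segment, some center $x_0$ gives $\mu(B^c)\le\zeta$. Therefore
$$\mu(B^c),\ \tilde\mu(B^c)\le\frac1N,\qquad\sup_BW\le2e^{\lambda\tau/2},\qquad\operatorname{Lip}(W|_B)\le C\tau e^{\lambda\tau/2}. \tag{4}$$
The bound on $\sup_BW$ uses $\tilde\mu(B)\inf_BW\le1$.

**Step 3: The filter on donors.** Fix a good segment. Let $\tilde{\mathbb E}$ refer to a fresh donor for $v$, with the tables fixed, and abbreviate $q=q(\alpha)$. Let $\mathcal G_i$ be generated by the current display $s$ and by $z_i$. Let $R$ be the next rating, and put
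$$\bar z_{i+1}=\tilde{\mathbb E}[q\mid\mathcal G_i,R].$$

Given $\alpha$, a donor's label has mean $q$ and is independent of its later ratings. Thus $\bar z_{i+1}$ is the mean label in the cell.

Condition on the earlier batches. A training log is a donor with probability $\pi\ge\Lambda^{-t_0-n}$. A cell of donor probability $\pi'$ receives a $\mathrm{Binomial}(k,\pi\pi')$ number of labels. Its average therefore has mean squared error at most $C/(k\pi\pi')$, including the case of an empty cell. There are at most $CN^{M+d}$ cells. For large enough $b$, summing over cells and adding the rounding error gives
$$\mathbb E\tilde{\mathbb E}\|z_{i+1}-\bar z_{i+1}\|^2\le\frac{CN^{M+d}}{k\pi}+\frac C{N^2}\le\frac C{N^2}, \tag{5}$$
where the outer expectation is over the tables.

Apply (3) to two conditionally independent copies of $\alpha$ given $\mathcal G_i$. Under the donor law,
$$\operatorname{Var}(q\mid\mathcal G_i)\le C\|\operatorname{Cov}(q,p_s(\alpha)\mid\mathcal G_i)\|+C\,\tilde{\mathbb P}[\alpha\notin B\mid\mathcal G_i].$$
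The covariance equals $\operatorname{Cov}(q,e_R\mid\mathcal G_i)$, which equals $\operatorname{Cov}(\bar z_{i+1},e_R\mid\mathcal G_i)$. By Cauchy–Schwarz, its norm is at most $\operatorname{Var}(\bar z_{i+1}\mid\mathcal G_i)^{1/2}$.

Averaging over both the donor and the tables, let $\varepsilon_i$, $V_i$ and $G_i$ be the means of
$$\|q-z_i\|^2,\qquad\operatorname{Var}(q\mid\mathcal G_i),\qquad\operatorname{Var}(\bar z_{i+1}\mid\mathcal G_i).$$
We have $V_i\le\varepsilon_i$ and $V_i\le C\sqrt{G_i}+C/N$, so $G_i\ge\kappa V_i^2-N^{-2}$. Orthogonality and (5) give
$$\varepsilon_{i+1}\le V_i-G_i+CN^{-2}\le\varepsilon_i-\kappa\varepsilon_i^2+CN^{-2}.$$
Here $\kappa$ is small enough that $t-\kappa t^2$ is increasing on $[0,d]$. Above a threshold of order $1/N$, each step increases $1/\varepsilon_i$ by at least $\kappa/2$. Once below that threshold, $\varepsilon_i$ stays below it. Hence
$$\mathbb E\tilde{\mathbb E}\|q-T\|^2\le C/N. \tag{6}$$

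**Step 4: Transfer from donors.** Let $\mathbb E_\mu$ refer to a product with the fixed segment. Its ground truth and later ratings have density $W(\alpha)$ with respect to those of a donor. By (4),
$$\mathbb E_\mu\|q-T\|^2\le2e^{\lambda\tau/2}\,\tilde{\mathbb E}\|q-T\|^2+C/N. \tag{7}$$

Put $\overline W(T)=W(\operatorname{proj}_B\psi(T))$. For $\alpha\in B$ we have $\operatorname{proj}_B\psi(q)=\alpha$, so
$$|W(\alpha)-\overline W(T)|\le C\tau e^{\lambda\tau/2}\|q-T\|.$$
Let $\chi$ be any vector-valued function with $\|\chi\|\le1$. In
$$\mathbb E_\mu[\chi(T)\cdot(q-T)]=\tilde{\mathbb E}[W(\alpha)\,\chi(T)\cdot(q-T)],$$
replace $W(\alpha)$ by $\overline W(T)$, using (4) on $B^c$. Since $T$ is a function of the last cell, we may then replace $q$ by $\bar z_{N'}$. Taking the supremum over $\chi$ yields
$$\mathbb E_\mu\big\|\mathbb E_\mu[q-T\mid T]\big\|\le C(1+\tau)e^{\lambda\tau/2}\Big(\tilde{\mathbb E}\|q-T\|^2+\tilde{\mathbb E}\|\bar z_{N'}-T\|+\frac1N\Big). \tag{8}$$

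By (5) and (6), the right sides of (7) and (8) have mean at most $C(1+\tau)e^{\lambda\tau/2}/N$ over the tables. Step 1 gives $\mathbb E[(1+\tau)e^{\lambda\tau/2}]\le C$. The segment determines $R_1$, so Jensen's inequality and averaging over segments bound the mean of $\xi$ by $C/N$. Segments that are not good add at most $C/N$. ∎

### Proof of Theorem 1

Derivatives of a Bernstein polynomial are averages of scaled differences of its coefficients. So each $\phi\in\mathcal F$ has derivatives of order at most two bounded by $\Lambda$. The coefficients $\psi(j/N)$, for $j\in\{0,\dots,N\}^d$, define some $\phi^*\in\mathcal F$ with $\|\phi^*-\psi\|_\infty\le C/N$.

Fix the tables, and expand $y\mapsto\|e_{R_1}-\phi(y)\|^2$ around $T$. The gradient is a bounded function of $(T,R_1)$, and the Hessian is bounded. Uniformly over $\mathcal F$, therefore,
$$\begin{aligned}\mathbb E\|e_{R_1}-\phi(T)\|^2&=\mathbb E\|e_{R_1}-\phi(q(\alpha))\|^2+O(\xi)\\&=\mathbb E\|e_{R_1}-\alpha\|^2+\mathbb E\|\alpha-\phi(q(\alpha))\|^2+O(\xi).\end{aligned} \tag{9}$$
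The second equality uses $\mathbb E[e_{R_1}\mid\alpha]=\alpha$.

The empirical loss is a quadratic polynomial in $O(N^d)$ bounded variables. Each of its coefficients is an average of $k$ bounded independent terms. Its expected uniform deviation from (9) is thus at most $CN^{2d}/\sqrt k$, which is at most $C/N$ for large $b$.

Compare $\hat\phi$ with $\phi^*$ in (9) and apply Lemma 3. This gives $\mathbb E\|\alpha-\hat\phi(q(\alpha))\|^2\le C/N$. Since $\|\hat\phi(q(\alpha))-\hat\phi(T)\|\le C\|q(\alpha)-T\|$, a second use of Lemma 3 proves the upper bound.

For the lower bound, let $\Pi$ be uniform on two points of $\mathcal O_0$ at distance $\kappa/\sqrt N$. By Assumption 1 and the chain rule, the two laws of $\mathcal H_N$ have Kullback–Leibler divergence at most $C\kappa^2$. For small $\kappa$, Pinsker's inequality shows that every test errs with probability at least $1/4$. The other logs are independent of $\alpha$. Every estimator therefore has mean squared error at least $\kappa^2/(16N)$. ∎

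### Proof of Theorem 2

Put $\delta_i=1-\gamma_i$ and $u_s=\gamma_i\theta_s/\delta_i$, so that $p_s(x)=\delta_i(x+u_s)$. Let
$$B_t=\sum_{j<t}\delta_j^2,\qquad\bar\alpha_t=\mathbb E[\alpha\mid\mathcal H_t].$$
We have $p_{S_t,m}(\alpha)\ge\alpha_m\,p_{S_t,m}(\bar\alpha_t)$. By (2), almost every log therefore has $\inf_{t,m}p_{S_t,m}(\alpha)>0$.

**Part (a).** Suppose $B_t$ is bounded. For $v\in V$ in a small ball, whose radius depends on the log,
$$\log\frac{L_{\mathcal H_t}(\alpha+v)}{L_{\mathcal H_t}(\alpha)}=\sum_{j<t}\frac{\delta_jv_{R_{j+1}}}{p_{S_j,R_{j+1}}(\alpha)}+O(B_t).$$
Given $\alpha$, the sum is a martingale, linear in $v$, with almost surely summable conditional variances. It converges, so the left side is bounded uniformly in $t$ and $v$. Near $\alpha$, the posterior thus stays within constant factors of a multiple of $\Pi$. Since $\Pi$ has no atoms, the posterior cannot converge to the point mass at $\alpha$. If $\alpha$ were a function of the log, martingale convergence would force it to do so.

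**Parts (b) and (c).** Now assume $B_t,B_t'\to\infty$.

**Step 1: Both ground truths are functions of the log.** Define
$$\hat\alpha_t=B_t^{-1}\sum_{j<t}\delta_j^2\big(e_{R_{j+1}}/\delta_j-u_{S_j}\big).$$
Given $\alpha$, the process $B_t(\hat\alpha_t-\alpha)$ is a martingale with increments bounded by $\sqrt2\delta_j$. Hence $\hat\alpha_t\to\alpha$ almost surely, and
$$\mathbb E\|\hat\alpha_t-\alpha\|^4\le CB_t^{-2}. \tag{10}$$
We can thus realize $\alpha$ and $\alpha'$ on the common space of logs. Each depends on an initial segment only through that segment's display.

Put $c_t=\delta_t'/\delta_t$. Computing the law of the next rating in both models gives
$$\bar\alpha_t-c_t\bar\alpha_t'=c_tu'_{S_t}-u_{S_t}. \tag{11}$$
Since $\bar\alpha_t\to\alpha$ and $\bar\alpha_t'\to\alpha'$, we also have $p_{S_t}(\alpha)-p'_{S_t}(\alpha')\to0$.

Suppose $Y$ is almost surely both a function of $\alpha$ and a function of $\alpha'$. Then (11) remains true when both means are also conditioned on $Y$. Consequently, for bounded measurable $\chi$,
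$$\operatorname{Cov}(\alpha,\chi(Y)\mid\mathcal H_t)=c_t\operatorname{Cov}(\alpha',\chi(Y)\mid\mathcal H_t). \tag{12}$$

**Step 2: Order ratios agree.** For $h\sim\tilde h$, let $\rho=L_h/L_{\tilde h}$ and $\rho'=L'_h/L'_{\tilde h}$. We claim that
$$\rho(\alpha)=\rho'(\alpha')\quad\text{almost surely.} \tag{13}$$
For a history $w$, let $P_w(E)$ be the probability that the log begins with $w$ and its continuation lies in $E$. Given $\alpha$, the law of the continuation depends only on the display of $w$. By Step 1, that display and the continuation determine $\alpha$. So for $w\sim\tilde w$, the measures $P_w$ and $P_{\tilde w}$ are equivalent, with density $(L_w/L_{\tilde w})(\alpha)$.

Computing $dP_{hg}/dP_{\tilde hg}$ in both models proves (13) on logs beginning with $hg$. By equivalence, it also holds on logs beginning with any $w\sim hg$. Almost every log has such a prefix for some $g$, since (2) makes every level occur infinitely often.

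**Step 3: Shared identities can be differentiated.**

*Claim. Let $f,f'$ be real analytic on the open simplex, with $f(\alpha)=f'(\alpha')$ almost surely. If $f$ is nonconstant, then $c_t$ has a limit $c\in(0,\infty)$ and*
$$\nabla f'(\alpha')=c\nabla f(\alpha)\quad\text{almost surely.}$$

Both priors have densities, so $f$ is constant exactly when $f'$ is. Otherwise both gradients are almost surely nonzero.

Choose a deterministic sequence of times along which $c_t\to\bar c=\limsup_jc_j$ and $B_t'/B_t\to\lambda^2$, with limits in $[0,\infty]$. Fix a typical log, with ground truths $x_0$ and $x_0'$. Let $\nu_t$ be the conditional law, given its first $t$ ratings, of
$$(X,X')=\big(\sqrt{B_t}(\alpha-x_0),\ \sqrt{B_t'}(\alpha'-x_0')\big).$$
By (10), the fourth moments of $\nu_t$ have bounded mean over logs. Fatou's lemma gives a subsequence on which they are bounded. Pass to a further subsequence on which $\nu_t\to\nu$, with convergence of second moments.

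We next identify the marginals of $\nu$. Define quadratic forms on $V$ by
$$I_j(v)=v_{R_{j+1}}^2\big/p_{S_j,R_{j+1}}(x_0)^2.$$
The forms $B_t^{-1}\sum_{j<t}\delta_j^2I_j$ are bounded. By (2) and the martingale strong law, they are eventually uniformly positive definite. We may assume that they converge to $J$, and their primed versions to $J'$.

Let $\pi$ be the density of $\Pi$. Taylor expansion shows that the density of $X$ under $\nu_t$ is proportional to
$$\pi(x_0+x/\sqrt{B_t})\exp\big(b_t\cdot x-\tfrac12x\cdot Jx+o(1)\big)$$
for some $b_t\in V$. The error is locally uniform, because $\sum_{j<t}\delta_j^3/B_t^{3/2}\to0$. Almost surely $x_0$ is a Lebesgue point with $\pi(x_0)>0$, so the first factor tends to $\pi(x_0)$ locally in $L^1$.

Tightness forces $b_t$ to be bounded. Otherwise any fixed ball would have negligible mass compared with a unit ball farther out in the direction of $b_t$. It follows that under $\nu$ the vector $X$ is Gaussian with covariance $J^{-1}$. Likewise $X'$ is Gaussian with covariance $J'^{-1}$.

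Put $a=\nabla f(x_0)$ and $a'=\nabla f'(x_0')$. Linearize the identity $f(\alpha)=f'(\alpha')$. Both $a\cdot X$ and $a'\cdot X'$ are nondegenerate Gaussians, so $0<\lambda<\infty$ and
$$a'\cdot X'=\lambda\,a\cdot X\quad\text{under }\nu.$$
Apply (12) to a truncation of $\sqrt{B_t}(f(\alpha)-f(x_0))$, rescale, and pass to the limit. Both limiting covariances are nonzero, so $0<\bar c<\infty$. Now remove the truncation and put $G=\lambda^2J'$. The covariance identity and the equality of variances become
$$J^{-1}a=\bar c\,G^{-1}a',\qquad a\cdot J^{-1}a=a'\cdot G^{-1}a'. \tag{14}$$

By Step 1, $I_j'=(1+o(1))I_j$. Since $\bar c$ is the upper limit of the whole sequence $c_j$,
$$G=\lim B_t^{-1}\sum_{j<t}c_j^2\delta_j^2I_j'\ \preceq\ \bar c^2J.$$
Let $y=J^{-1}a$. By (14), $a'=Gy/\bar c$ and $y\cdot(\bar c^2J-G)y=0$. Positive semidefiniteness gives $Gy=\bar c^2Jy$, and hence $a'=\bar ca$.

Exchanging the two models gives $a'=(\liminf_jc_j)\,a$. This proves the claim.

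**Step 4: Active levels.** For a history $h$, let $U_m(h)$ be the multiset of values $u_{S_j,m}$ at the steps where $R_{j+1}=m$. Then
$$L_h(x)=\prod_{j<|h|}\delta_j\ \prod_m\prod_{u\in U_m(h)}(x_m+u).$$
Call $m$ *active* in a model if $U_m(h)\ne U_m(\tilde h)$ for some $h\sim\tilde h$. Within the plane $\sum_mx_m=1$, the hyperplanes $\{x_m=-u\}$ with $u\ge0$ are distinct for distinct pairs $(m,u)$. So $m$ is active exactly when some $\rho$ has a zero or pole along one of its hyperplanes.

Suppose some level is active in either model. By (13) and the claim, $c=\lim c_t$ exists. The claim turns a shared pair $(f,f')$ into another shared pair $(c\,\partial_vf,\partial_vf')$, and this is trivially true for constant pairs. Iterating from (13), the functions $v\mapsto\rho'(\alpha'+v)$ and $v\mapsto\rho(\alpha+cv)$ almost surely have the same Taylor series. With $D=\alpha-c\alpha'$, we obtain the identities of rational functions
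$$\rho'(x)=\rho(cx+D)\quad\text{for all pairs }h\sim\tilde h.$$

If two values $D,\tilde D$ satisfy these identities, then every $\rho$ is invariant under translation by $D-\tilde D$. Every $\rho'$ is invariant under translation by $(D-\tilde D)/c$. Each has finitely many zero and pole hyperplanes, so these must be parallel to the translation. Thus $D_m$ is almost surely constant whenever $m$ is active in either model.

For such an $m$, the variable $Y=\alpha_m'$ is also a function of $\alpha$. Then (12) gives $(c-c_t)\operatorname{Var}(\alpha_m'\mid\mathcal H_t)=0$. The posterior has a density, so $c_t=c$ for every $t$.

**Step 5: Inactive levels.** Suppose $m$ is inactive. Two histories with the same number of ratings $m$ can be extended to a common display without using $m$, and this leaves $U_m$ unchanged. Hence $U_m(h)$ depends only on that number, $n_m$. Comparing $h$ with $hm$ shows that $u_{s,m}=u_m(n_m)$ for some function $u_m$.

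If no level is active in either model, then
$$\sum_mu_m(n_m)=1/\delta_{n_1+\dots+n_M}-1$$
for all counts. Incrementing different counts shows that all increments of all the $u_m$ equal one constant $\kappa$. So $1/\delta_i=1/\delta_0+\kappa i$. Positivity and $B_t\to\infty$ force $\kappa=0$. The same holds in the primed model, so $c_t$ equals a constant $c$ in this case too.

In either case, let $m$ be inactive in both models. The count $n_m$ passes through all nonnegative integers. Letting $t\to\infty$ in (11) gives
$$\alpha_m-c\alpha_m'=\lim_{j\to\infty}\big(cu_m'(j)-u_m(j)\big),$$
which does not depend on the log. Together with Step 4, this proves (b).

Finally, suppose $\gamma_0=\gamma_0'=0$. Then $c=c_0=1$, and (11) at $t=0$ gives $D=0$. Hence $\alpha=\alpha'$, $\Pi=\Pi'$ and $\delta_t=\delta_t'$. Every display has positive probability, so (11) gives $u_s=u_s'$ for all $s$. This proves (c). ∎

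### Proof of Theorem 3

For distinct finite sets $I,J$ of positive integers, $\sum_{j\in I}j^c-\sum_{j\in J}j^c$ is a nonzero analytic function of $c$. Outside a countable set of exponents, all subset sums are therefore distinct. Then $(i,\beta_i)$ determines the history, so $\theta'$ may be any function of the history.

The choice of $\Pi'$ gives $R_1$ the required law. Proceed by induction on $i\ge1$. For a history $h$ of length $i$, let $\bar\alpha_h'$ be the posterior mean under the model constructed so far. Set
$$\gamma_i'=1-\epsilon,\qquad\theta_h'=\frac{\mathbb P[R_{i+1}=\cdot\mid\mathcal H_i=h]-\epsilon\bar\alpha_h'}{1-\epsilon}.$$
This vector is nonnegative and sums to one. The next rating has conditional law $(1-\epsilon)\theta_h'+\epsilon\bar\alpha_h'$, which is its conditional law under $\mathbb P$. ∎
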